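# Bottleneck Steiner Trees in Normed Spaces: The Parameterized Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Given terminals in a normed space whose dimension is part of the input, and a positive integer $k$, we consider the problem of placing at most $k$ Steiner points so that the longest edge of the resulting tree is as short as possible. We relate its approximability to the *packing constant* $\kappa\in[1,2]$ of the norms, which measures how well arbitrarily many points can be separated in a unit ball. For every family of efficiently computable norms, we give a $(\kappa+\varepsilon)$-approximation algorithm whose running time is $2^{O(k)}$ times a polynomial. If the packings can be constructed efficiently, then no ratio below $\kappa$ is attainable in time $f(k)$ times a polynomial, unless FPT = W[2]. The threshold is therefore $\sqrt2$ in Euclidean spaces and $\max\{2^{1/p},2^{1-1/p}\}$ in $\ell_p$. The main tool is a dimension-free discretization: whenever $\kappa<2$, the Steiner points can be restricted to polynomially many candidates, losing a factor of $1+\varepsilon$ and adding no Steiner point.

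## 1 Introduction

Given a set $R$ of $n\ge2$ *terminals* in a metric space, a *Steiner tree* is a tree whose vertex set contains $R$. Its other vertices are *Steiner points*, and its *bottleneck* is the length of its longest edge. We call it a $k$-ST if it has at most $k$ Steiner points. The *$k$-bottleneck Steiner tree* ($k$-BST) problem asks for a $k$-ST of minimum bottleneck, and we denote this minimum by $\mathrm{opt}$. In the *discrete* version, the Steiner points come from a given finite set. In the *continuous* version, they may be placed anywhere in a normed space.

Abu-Affash, Carmi and Katz [2] proved that 2 is the best polynomial-time ratio for the discrete version in general metrics, unless P = NP. For the discrete version in the Euclidean plane, Abu-Affash [1] gave a lower bound of $\sqrt2$ and an upper bound of 2.

The continuous version has been studied mainly in the plane. Wang and Du [21] gave a 2-approximation algorithm, and showed that ratios below $\sqrt2$ in the Euclidean plane, and below 2 in the rectilinear plane, are NP-hard. The Euclidean ratio was improved to 1.866 [22] and, with randomization, to $\sqrt3+\varepsilon$ [10]. Bandyapadhyay et al. [5] solved the planar problem exactly in time $k^{O(k)}n^{O(1)}$. For the total-length objective, Bhore et al. [7] recently showed that the discrete Euclidean problem is fixed-parameter tractable in every fixed dimension, and W[1]-hard in logarithmic dimension. For $k$-BST in unbounded dimension, we know of no published ratio below 2, even with running time exponential in $k$.

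In this paper, we determine the best ratio attainable in time $f(k)N^{O(1)}$, where $N$ is the input length. Fix a family $\mathcal N$ of norms, each on some $\mathbb R^d$. An instance specifies a norm by a string of length $L\ge d$, and its points are rational. We assume throughout that $\mathcal N$ is *effective*, meaning that:

- $\|x\|$ can be approximated in time polynomial in $L$, the size of $x$ and the number of bits of precision, and
- the norm is within a factor $2^{\mathrm{poly}(L)}$ of the Euclidean norm.

The *packing constant* $\kappa=\kappa(\mathcal N)$ is the infimum of the numbers $\rho>1$ for which some integer $m$ satisfies

> $(P_{m,\rho})$ Among any $m$ points in the unit ball of a norm of $\mathcal N$, two are at distance at most $\rho$.

Thus $1\le\kappa\le2$. If the dimensions are bounded, then $\kappa=1$. Otherwise $\kappa\ge\sqrt2$, by Dvoretzky's theorem. We say that $\mathcal N$ has *explicit packings* if, for each fixed $1<\rho<\kappa$, one can construct in time polynomial in $m$ a norm of $\mathcal N$ and $m$ points in its unit ball with pairwise distances at least $\rho$.

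Our main result holds for both versions of the problem.

> *For every effective family and every $\varepsilon>0$, the ratio $\kappa+\varepsilon$ is attainable in time $2^{O(k)}N^{O(1)}$ (Theorem 10). If the family has explicit packings, then no ratio below $\kappa$ is attainable in time $f(k)N^{O(1)}$, unless FPT = W[2] (Theorem 1).*

For Euclidean spaces the threshold is $\sqrt2$, and for $\ell_p$ it is $\max\{2^{1/p},2^{1-1/p}\}$ (Corollary 11).

The main difficulty is to locate the Steiner points. A grid has exponential size, and a Steiner point may depend on many distant terminals without lying in their affine hull. We prove that polynomially many candidates suffice whenever $\kappa<2$ (Theorem 7). For a single Euclidean center, such candidates are provided by core-sets [4]. For total length in $\ell_p$, with no bound on the number of Steiner points, a reduction from the continuous to the discrete problem appears in [11].

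Our proof rests on Kottman's theorem on packing and reflexivity [17], and on a criterion of James [15]. Its guessing procedure is in the spirit of online learning with a consistency oracle [3, 18]. Working at a scale proportional to the distance from the terminals is a familiar device in Lipschitz extension; see, e.g., [19].

The constants in our running times depend on $\mathcal N$ and $\varepsilon$. They are large, and for a general family they come from a compactness argument. As for polynomial time, we close the gap left in [1] by showing that 2 is optimal for the discrete version already in the Euclidean plane, unless P = NP (Theorem 2). We do not close the polynomial-time gap for the continuous version in the plane.

## 2 Hardness Results

As in [21], we use chains of terminals to make one connected group reach many locations. To keep the groups apart in an arbitrary norm, we place them on different pages of a book.

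**Theorem 1** *Let $\mathcal N$ be an effective family with explicit packings, and let $1\le\rho<\kappa$. Unless FPT = W[2], neither version of $k$-BST has a $\rho$-approximation algorithm with running time $f(k)N^{O(1)}$, for computable $f$. Unless FPT = W[1], this remains true if the algorithm may use $F(k)\ge k$ Steiner points, for any computable $F$.*

**Proof.** We reduce from the following problem.

**Set cover:** Given sets $S_1,\dots,S_q$ whose union is $\{1,\dots,r\}$, and an integer $k$, do at most $k$ of the sets cover $\{1,\dots,r\}$?

This problem is W[2]-complete [8]. Unless FPT = W[1], one cannot even distinguish, in time $f(k)N^{O(1)}$, instances with a cover of size $k$ from instances with no cover of size $F(k)$ [16]. Put $K=k$ for the first claim and $K=F(k)$ for the second. Add a new element 0 to every set.

Fix $\rho<\rho'<\kappa$, and construct $73(r+1)$ points in a unit ball with pairwise distances at least $\rho'$. For any two of them, $u$ and $u'$,

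$$\|tu-t'u'\|\ge\rho'\qquad\text{for all }t,t'\ge1. \tag{1}$$

Indeed, the convex function $t\mapsto\|tu-u'\|$ is at most 1 at $t=0$ and at least $\rho'>1$ at $t=1$. It is therefore at least $\rho'$ for all $t\ge1$, and (1) follows by scaling and symmetry. In particular, we may normalize the points to be unit vectors.

Fix a unit vector $w$. We say that $u$ *conflicts* with $u'$ if $u$ is within distance $1/4$ of $\mathrm{span}(w,u')$. For a fixed $u'$, replace each conflicting vector by a nearest point of this subspace. The resulting points have norm at most $5/4$ and pairwise distances greater than $1/2$. The subspace has dimension at most 2, so by comparing volumes there are at most 36 of them.

Every subgraph of the undirected conflict graph thus has a vertex of degree at most 72, and we can greedily select $r+1$ non-conflicting vectors $u_0,\dots,u_r$. Since distances are computed approximately, we settle for each $u_i$ being at distance at least $1/5$ from $\mathrm{span}(w,u_{i'})$, for $i'\ne i$. Then

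$$\|tu_i-t'u_{i'}+sw\|\ge\max\{t,t'\}/5\qquad(i\ne i',\ t,t'\ge0,\ s\in\mathbb R). \tag{2}$$

Put $\Delta=2(K+1)$ and $c_j=12\Delta j\,w$, for $1\le j\le q$. For each element $i\in\{0,\dots,r\}$, the *group* $R_i$ consists of

- the points $c_j+tu_i$, for all $j$ with $i\in S_j$ and all integers $1\le t\le6\Delta$, and
- the points $6\Delta u_i+sw$, for all integers $12\Delta\le s\le12\Delta q$.

Each group is connected by edges of length 1. The terminal set is the union of the groups. In the discrete version, the given Steiner points are $c_1,\dots,c_q$.

Consider terminals $x\in R_i$ and $x'\in R_{i'}$ with $i\ne i'$ and $\|x-x'\|\le\Delta$. By (2), they have the form $x=c_j+tu_i$ and $x'=c_{j'}+t'u_{i'}$, with $t,t'\le5\Delta$. Hence $\|c_j-c_{j'}\|\le11\Delta$, and so $j=j'$. Thus $i,i'\in S_j$, where $j$ is determined by either terminal. Moreover, $\|x-x'\|\ge\rho'$ by (1).

If there is a cover of size at most $k$, then the corresponding points $c_j$ connect every group to $R_0$. Hence $\mathrm{opt}\le1$.

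For the other direction, let $T$ be a tree with at most $K$ Steiner points and bottleneck less than $\rho'$. No edge of $T$ joins two groups. Consider a connected component of the subgraph induced by the Steiner points. The terminals adjacent to it are at pairwise distances at most $\Delta$. So, if they belong to more than one group, then the indices of all these groups lie in a single set $S_j$. Since $T$ is connected, every group is adjacent to a component of this kind. There are at most $K$ components, and we obtain a cover of size at most $K$.

Finally, replace each point by a rational point within distance $\eta$, where $\rho(1+2\eta)<\rho'-2\eta$. Edge lengths change by at most $2\eta$, so a $\rho$-approximation still distinguishes the two cases. □

The next theorem shows that, for the discrete version, polynomial time does not suffice to go below 2.

**Theorem 2** *For any $\varepsilon>0$, it is NP-hard to approximate the discrete $k$-BST problem in the Euclidean plane within a factor $2-\varepsilon$.*

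**Proof.** It is NP-hard to decide whether a set $P\subseteq\{1,\dots,q\}^2$, with $q$ polynomially bounded, has a rectilinear Steiner tree of length at most a given integer $\ell$ [12]. Some shortest such tree runs along the integer grid and has integer length [14].

Put $D=5q^2$, $R=D\cdot P$ and $k=D\ell$. The given Steiner points are the other integer points of $[D,qD]^2$ that have a coordinate divisible by $D$. A rectilinear tree of length at most $\ell$ yields a $k$-ST with bottleneck 1.

Now consider a $k$-ST with bottleneck less than 2. Each of its edges is a unit edge or a diagonal of a unit square. Both ends of such a diagonal are at distance 1 from a common point of $D\cdot\{1,\dots,q\}^2$, so there are at most $4q^2$ diagonals. The rectilinear length of the tree is therefore at most $(k+q^2-1)+4q^2<D(\ell+1)$. By integrality, $P$ has a rectilinear Steiner tree of length at most $\ell$. □

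## 3 Dimension-Free Discretization

In this section we assume that $\kappa<2$, and reduce the continuous version to the discrete one.

The idea is to let vertices of an optimal tree guess their own positions. If two neighboring guesses are too far apart, then a linear functional computed from these guesses exposes an error in one of them. We show that each vertex is corrected only a constant number of times. Averaging over a constant number of rounds then makes all edges short, while each average depends on only a constant number of terminals.

We use two standard consequences of the ellipsoid method [13, Chapter 4]. First, an efficiently computable convex function can be minimized over a Euclidean ball, to a prescribed additive error, in polynomial time. Second, for fixed $\delta>0$ and rational $v$, one can compute in polynomial time a rational linear functional $g=\Gamma(v)$ such that

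$$g(v)\ge(1-\delta)\|v\|\qquad\text{and}\qquad |g(z)|\le\|z\|\ \text{ for all }z.$$

We arrange that $\Gamma(-v)=-\Gamma(v)$.

### 3.1 Guessing a hidden point

Kottman [17] proved the following: *if, for some $m$ and some $\rho<2$, any $m$ points in the unit ball of a Banach space include two at distance at most $\rho$, then the space is reflexive.* We combine this with an argument of James [15].

**Lemma 3** *For every $\delta>0$ there is an integer $J$ such that no unit ball of a norm of $\mathcal N$ contains points $z_1,\dots,z_J$ with*

$$\mathrm{dist}\big(\mathrm{conv}\{z_i:i\le j\},\ \mathrm{conv}\{z_i:i>j\}\big)\ge\delta\qquad\text{for all }1\le j<J. \tag{3}$$

**Proof.** Suppose that such points $z^J_1,\dots,z^J_J$ exist for every $J$. On the finitely supported real sequences $a$, define the seminorm $|a|=\lim_J\|\sum_ia_iz^J_i\|$, where the limit is along a fixed nonprincipal ultrafilter. Factor out the null vectors and complete, to obtain a Banach space $Y$. The coordinate vectors give an infinite sequence $z_1,z_2,\dots$ in the unit ball of $Y$ that satisfies the inequality in (3) for every $j$.

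Since $\kappa<2$, property $(P_{m,\rho})$ holds for some $m$ and $\rho<2$. It also holds in $Y$. Otherwise, after a small perturbation, there would be $m$ finitely supported vectors of norm less than 1 with pairwise distances greater than $\rho$. These finitely many strict inequalities would then hold in a space of $\mathcal N$. By Kottman's theorem, $Y$ is reflexive.

The closures of the sets $\mathrm{conv}\{z_i:i>j\}$, for $j\ge0$, are therefore weakly compact. They are nested, so they have a common point $z$. Since $z$ belongs to the first of them, it is within distance $\delta/2$ of $\mathrm{conv}\{z_i:i\le j\}$ for some $j$. This contradicts (3). □

Fix a rational $0<\delta<1$, and let $x$ be an unknown point with $\|x\|\le1$. A *hint* about $x$ is a pair $(g,c)$, where $g$ is a rational linear functional with $|g(z)|\le\|z\|$ for all $z$, and $c\in\delta\mathbb Z\cap[-1,1]$ satisfies $|g(x)-c|\le\delta$. A suitable $c$ exists for every such $g$.

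The deterministic procedure *Guess* reads a sequence of pairs $(g,c)$. Let $\mathrm{err}(y)$ be the maximum of $|g(y)-c|$ over the pairs read so far. The procedure maintains a list $Z$ of points and a current guess. Initially, $Z$ contains only the origin, which is also the guess. After reading a pair, it acts as follows.

(i) If some $y\in\mathrm{conv}\,Z$ has $\mathrm{err}(y)\le3\delta$, it finds one by linear programming and makes it the guess.

(ii) Otherwise, it finds a point $z$ that minimizes $\max\{\|z\|-1,\ \mathrm{err}(z)-\delta\}$ to within $\delta$, over a Euclidean ball containing the unit ball. It appends $z$ to $Z$ and makes it the guess.

On any sequence of constant length, *Guess* runs in polynomial time. If the pairs are hints about $x$, then the objective in (ii) is at most 0 at $x$, so $\|z\|\le2$ and $\mathrm{err}(z)\le2\delta$. In particular, all guesses then have norm at most 2.

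A hint $(g,c)$ is *useful* if $|g(y)-g(x)|>5\delta$, where $y$ is the guess just before the hint is read.

**Lemma 4** *There is an integer $\mu$, depending only on $\mathcal N$ and $\delta$, such that every sequence of useful hints about a point has length at most $\mu$.*

**Proof.** Consider a finite sequence of useful hints, and let $z_1,z_2,\dots$ be the final list $Z$. Look at the hints read by the time $z_{j+1}$ is appended. With respect to these hints, every point of $\mathrm{conv}\{z_i:i\le j\}$ has error greater than $3\delta$, whereas every point of $\mathrm{conv}\{z_i:i>j\}$ has error at most $2\delta$. The error is 1-Lipschitz, so the two hulls are at distance at least $\delta$. Applying Lemma 3 with $\delta/2$ to the points $z_i/2$, we get $|Z|<J$ for a constant $J$.

Next, let $y$ be a guess, let $(g,c)$ be the hint that follows it, and let $y'$ be any later guess. Then $|g(y')-g(x)|\le4\delta$ and $|g(y)-g(x)|>5\delta$, so $\|y-y'\|>\delta$. All guesses lie in the ball of radius 2 of the subspace spanned by $Z$. By comparing volumes in this subspace, there are at most $(1+4/\delta)^J$ guesses. □

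### 3.2 The candidate set

Let $\varepsilon\le1/2$ be the reciprocal of an integer. Put $\delta=\varepsilon^2/50$, take $\mu$ from Lemma 4, and put $M=\lceil4\mu(1+12/\varepsilon)/\varepsilon\rceil$.

A *state* $\sigma$ consists of a terminal $t$, an integer $0\le h\le k$, and a sequence of pairs. Its *position* is $y(\sigma)=t+h\,y$, where $y$ is the output of *Guess* on the sequence.

Let $\Sigma_1$ be the set of the $n(k+1)$ states with an empty sequence. The set $\Sigma_{i+1}$ consists of $\Sigma_i$ and all states obtained by appending to some $\sigma\in\Sigma_i$ a pair

$$\big(\Gamma(y(\sigma)-y(\sigma')),\ c\big),\qquad\sigma'\in\Sigma_i,\quad c\in\delta\mathbb Z\cap[-1,1].$$

Let $A$ be the set of all averages of $M$ positions of states of $\Sigma_M$, with repetitions allowed. Finally, let $C$ be the set of all points $(1-\theta)p+\theta p'$, where $p,p'\in A$ and $\theta\in[0,1]$ is a fraction with denominator at most $(k+1)/\varepsilon$.

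We have $|\Sigma_{i+1}|\le(4/\delta)|\Sigma_i|^2$, and $M$ is a constant. Hence $|C|$ is polynomial in $n$ and $k$, and $C$ can be computed in time polynomial in $N$ and $k$.

### 3.3 Moving a tree onto the candidates

Let $T$ be a $k$-ST with bottleneck at most 1, and root it at a terminal. For a vertex $v$, let $x_v$ be its location and $\mathrm{dep}(v)$ its depth. Let $t_v$ be a terminal that is closest to $v$ in number of edges, and let $h(v)$ be this number. Then

$$h(v)\le\min\{k,\mathrm{dep}(v)\},\qquad\|x_v-t_v\|\le h(v),$$

and $h$ changes by at most 1 along an edge.

The error of a guess for $x_v$ scales with $h(v)$, which may be large. We therefore guess only the positions of suitably spaced *landmarks*. Put $s(v)=1+\lfloor\varepsilon h(v)\rfloor$. The root is a landmark. If $a$ is a landmark, then so is every descendant $b$ lying exactly $s(a)$ levels below $a$, and we call $(a,b)$ a *link*.

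**Observation 1** *(a) For every link $(a,b)$, we have $\|x_a-x_b\|\le s(a)$ and $h(a),h(b)\le2s(a)/\varepsilon$.*

*(b) If $a$ is the last landmark on the path from the root to $v$, possibly $v$ itself, then $\mathrm{dep}(v)-\mathrm{dep}(a)\le2\varepsilon h(v)$. In particular, every terminal is a landmark.*

Part (a) holds because $h(a)<s(a)/\varepsilon$ and $h(b)\le h(a)+s(a)$. In part (b), the difference of depths is at most $s(a)-1\le\varepsilon h(a)$, which also implies $h(v)\ge h(a)/2$.

**Lemma 5** *One can assign a point $\bar y_a\in A$ to every landmark $a$, such that $\bar y_a=x_a$ for terminals, and $\|\bar y_a-\bar y_b\|\le(1+\varepsilon)s(a)$ for every link $(a,b)$.*

**Proof.** We describe a process of $M$ rounds. It uses $T$, and serves only for the analysis. Each landmark $a$ holds a state, which initially consists of $t_a$, $h(a)$ and the empty sequence. If $a$ is not a terminal, then it receives hints about the point $(x_a-t_a)/h(a)$.

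Consider a round, and let $y_a$ be the position of the state of $a$ at its beginning. Let $b$ be a landmark joined to $a$ by a link, in either direction, and let $g=\Gamma(y_a-y_b)$. We say that $b$ *corrects* $a$ if

$$|g(y_a-x_a)|>5\delta h(a).$$

At the end of the round, every corrected landmark chooses one landmark that corrects it, and appends a hint with the corresponding functional $g$. A terminal has $y_a=x_a$ and is never corrected.

By induction, all states held at the beginning of round $i$ belong to $\Sigma_i$. Every appended hint is useful, so by Lemma 4 each landmark is corrected in at most $\mu$ rounds. Also, $\|y_a-x_a\|\le3h(a)$ in every round.

Fix a link $(a,b)$ and write $s=s(a)$. In all but at most $2\mu$ rounds, neither end is corrected. In such a round, put $g=\Gamma(y_a-y_b)=-\Gamma(y_b-y_a)$. Observation 1(a) gives

$$(1-\delta)\|y_a-y_b\|\le g(y_a-y_b)\le\|x_a-x_b\|+5\delta\big(h(a)+h(b)\big)\le(1+20\delta/\varepsilon)s.$$

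By the choice of $\delta$, it follows that $\|y_a-y_b\|\le(1+\varepsilon/2)s$. In each remaining round,

$$\|y_a-y_b\|\le s+3h(a)+3h(b)\le(1+12/\varepsilon)s.$$

Let $\bar y_a$ be the average of $y_a$ over the $M$ rounds. Then $\bar y_a\in A$, and

$$\|\bar y_a-\bar y_b\|\le\Big(1+\frac\varepsilon2\Big)s+\frac{2\mu}{M}\Big(1+\frac{12}\varepsilon\Big)s\le(1+\varepsilon)s.\qquad\square$$

It remains to place the other vertices. Many links may share a vertex of $T$, so giving each link its own path could exceed the budget $k$. Instead, each vertex lags slightly behind its true depth, which lets us interpolate between landmarks *above* it.

**Lemma 6** *The Steiner points of $T$ can be moved to points of $C$, so that every edge has length at most $(1+\varepsilon)(1+2\varepsilon)$.*

**Proof.** For a vertex $v$, let $a_0,\dots,a_j$ be the landmarks on the path from the root to $v$. Let $f_v$ be the piecewise linear curve on $[0,\mathrm{dep}(a_j)]$ with breakpoints $f_v(\mathrm{dep}(a_i))=\bar y_{a_i}$. By Lemma 5, $f_v$ is $(1+\varepsilon)$-Lipschitz. Put

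$$\tau(v)=\mathrm{dep}(v)-2\varepsilon h(v).$$

We have $\tau(v)\ge0$ because $h(v)\le\mathrm{dep}(v)$, and $\tau(v)\le\mathrm{dep}(a_j)$ by Observation 1(b). Move $v$ to $f_v(\tau(v))$.

This point belongs to $C$, since $\tau(v)$ is a multiple of $\varepsilon$ and $s(a_i)\le k+1$. A terminal is a landmark with $h(v)=0$, so it does not move. If $u$ is the parent of $v$, then $f_v$ extends $f_u$, and $|\tau(u)-\tau(v)|\le1+2\varepsilon$. The bound on the edge length follows. □

If some vertices now coincide, we identify them and take a spanning tree of the resulting graph.

**Theorem 7** *Let $\mathcal N$ be an effective family with $\kappa<2$, and fix $\gamma>1$. Given $R$ and $k$, one can compute, in time polynomial in $N$ and $k$, a set $S$ such that some $k$-ST with Steiner points in $S$ has bottleneck at most $\gamma$ times the continuous optimum.*

**Proof.** Let $\beta$ be the bottleneck of a minimum spanning tree of $R$. Consecutive terminals on a path of an optimal $k$-ST are at distance at most $(k+1)\,\mathrm{opt}$, so $\beta/(k+1)\le\mathrm{opt}\le\beta$. We can therefore list polynomially many rational numbers $\lambda$, one of which satisfies $\mathrm{opt}\le\lambda\le(1+\varepsilon)\mathrm{opt}$.

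For each $\lambda$, construct $C$ for the terminals $R/\lambda$ and scale it back. Let $S$ be the union of these sets. By Lemma 6, it suffices to choose $\varepsilon$ with $(1+\varepsilon)^2(1+2\varepsilon)\le\gamma$. □

In particular, when $\kappa<2$, trying all subsets of $S$ of size at most $k$ gives a PTAS for every fixed $k$, in unbounded dimension.

## 4 $(\kappa+\varepsilon)$-Approximation Algorithm

We first treat the case $\kappa<2$. Fix $\rho>\kappa$ and an integer $m$ satisfying $(P_{m,\rho})$. In the discrete version, let $S$ be the given set of Steiner points. In the continuous version, let $S$ be the set of Theorem 7, for some $1<\gamma\le\rho$. In both cases, some $k$-ST with Steiner points in $S$ has bottleneck at most $\rho\cdot\mathrm{opt}$.

As in [2], we scan the graphs obtained by keeping only short edges. The packing property bounds the number of connected groups of terminals, and this makes an exact computation affordable. A similar counting argument is used in the plane in [5, 6].

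**Lemma 8** *If a graph on $R$ contains all pairs at distance at most $\rho\cdot\mathrm{opt}$, then it has at most $mk$ connected components.*

**Proof.** Assume that there are at least two components, and let $T^*$ be an optimal $k$-ST. No edge of $T^*$ joins terminals of different components. Hence every component contains a terminal that is adjacent in $T^*$ to a Steiner point. If one Steiner point were adjacent to $m$ components, then the ball of radius $\mathrm{opt}$ around it would contain $m$ points at pairwise distances greater than $\rho\cdot\mathrm{opt}$. This contradicts $(P_{m,\rho})$. □

Fix $\eta>0$. For every pair $x,y\in R\cup S$, compute a number $d(x,y)$ with $\|x-y\|\le d(x,y)\le(1+\eta)\|x-y\|$.

**Algorithm 1** *Normed-BST*$(R,S,k)$

1: sort the pairs $e_1,e_2,\dots$ of points of $R\cup S$ by $d$
2: **for** $i=1,2,\dots$ **do**
3: $\quad G_i\leftarrow(R\cup S,\{e_1,\dots,e_i\})$
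4: $\quad$**if** $G_i[R]$ has at most $mk$ components **then**
5: $\quad\quad$contract each component of $G_i[R]$ to a single terminal
6: $\quad\quad T\leftarrow$ a Steiner tree of the contracted graph with fewest edges
7: $\quad\quad$**if** $T$ exists and has at most $k$ Steiner points **then**
8: $\quad\quad\quad$expand each component into a spanning tree, and **return** the result

**Lemma 9** *Algorithm 1 returns a $k$-ST with bottleneck at most $(1+\eta)\rho\cdot\mathrm{opt}$, in time $3^{mk}(Nk)^{O(1)}$.*

**Proof.** A tree with $t$ terminals and $j$ Steiner points has $t+j-1$ edges. Thus line 6 minimizes the number of Steiner points. The algorithm of Dreyfus and Wagner [9] performs this step in time $3^t$ times a polynomial, and here $t\le mk$.

Let $i$ be the last index with $d(e_i)\le(1+\eta)\rho\cdot\mathrm{opt}$. The graph $G_i$ contains all pairs at distance at most $\rho\cdot\mathrm{opt}$. By Lemma 8, it passes the test in line 4. By the choice of $S$, it contains a $k$-ST, so it also passes the test in line 7. The algorithm therefore stops by iteration $i$, and every edge it returns has length at most $d(e_i)$. □

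If $\kappa=2$, the discrete version is handled by the algorithm of [2], and the continuous version by that of [21]. We check that the latter works in any norm.

The proof of Lemma 2 in [2] turns an optimal $k$-ST into a spanning tree $T'$ of $R$ with the following property. Each edge $e$ of $T'$ corresponds to a path of the $k$-ST whose interior consists of $w(e)$ Steiner points, and $\sum_e\lfloor w(e)/2\rfloor\le k$. The length of $e$ is at most $(w(e)+1)\,\mathrm{opt}$, so $\lfloor w(e)/2\rfloor$ evenly spaced points cut it into pieces of length at most $2\,\mathrm{opt}$.

A minimum spanning tree of $R$ needs no more points than $T'$, because its sorted edge lengths are coordinatewise no larger. The best distribution of $k$ points on its edges is found by repeatedly assigning a point to the edge with the longest pieces. Using approximate distances costs a factor of $1+\eta$.

Taking $\rho$ close to $\kappa$ and $\eta$ small, we obtain the counterpart of Theorem 1.

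**Theorem 10** *For every effective family of norms and every $\varepsilon>0$, both versions of $k$-BST have a deterministic $(\kappa+\varepsilon)$-approximation algorithm with running time $2^{O(k)}N^{O(1)}$. The constants depend only on the family and on $\varepsilon$.*

**Corollary 11** *Let $p\ge1$ be rational or $\infty$, and put $\kappa_p=\max\{2^{1/p},2^{1-1/p}\}$. In $\ell_p^d$, with $d$ part of the input, both versions of $k$-BST can be approximated within any fixed ratio greater than $\kappa_p$ in time $2^{O(k)}N^{O(1)}$. No ratio smaller than $\kappa_p$ is attainable in time $f(k)N^{O(1)}$, unless FPT = W[2]. For $p=2$ and $0<\varepsilon<1$, the ratio $\sqrt2+\varepsilon$ is attainable in time $2^{O(k/\varepsilon)}N^{O(1)}$, with absolute constants.*

**Proof.** The packing constant of these spaces is classical [20, 23], and we include the short argument. The coordinate vectors have pairwise distances $2^{1/p}$. The normalized rows of a Sylvester–Hadamard matrix have pairwise distances $2^{1-1/p}$. These give explicit packings for every separation below $\kappa_p$.

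For the upper bound, consider the operator that maps a function $\phi$ on $\{1,\dots,m\}$ to the function $(i,j)\mapsto\phi(i)-\phi(j)$, with uniform probability measures on both domains. Its norm is at most 2 on $L_1$ and on $L_\infty$, and at most $\sqrt2$ on $L_2$. By the Riesz–Thorin theorem, its norm on $L_p$ is at most $\kappa_p$. For $p<\infty$, summing over the coordinates of points $x_1,\dots,x_m$ in the unit ball gives

$$\Big(1-\frac1m\Big)\min_{i\ne j}\|x_i-x_j\|_p^p\ \le\ \frac1{m^2}\sum_{i,j}\|x_i-x_j\|_p^p\ \le\ \kappa_p^p.$$

For $p=\infty$, the bound $\kappa\le2$ is immediate. Hence $\kappa=\kappa_p$, and Theorems 1 and 10 apply.

For $p=2$, take $\rho=\sqrt2+\varepsilon/2$ and $\eta=\varepsilon/4$. The inequality above allows $m=O(1/\varepsilon)$. We may use Theorem 7 with $\gamma=7/5$, so the degree of the polynomial does not depend on $\varepsilon$. □
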